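# Beating the Smoothed Optimum: Tight SQ Bounds for Smoothed Agnostic Learning without Excess Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the excess error $\varepsilon$ can be removed from smoothed agnostic learning on $\{\pm1\}^n$ with bit flips of rate $\sigma$. The Statistical Query (SQ) lower bound of Sinen (2026), whose exponent grows like $\log(1/\varepsilon)/\sigma$, suggests that it cannot. We show that it can, as soon as the smoothed optimum improves on the best constant classifier by some $\gamma>0$. For every concept class and every product marginal, the smoothed optimum can then be *strictly beaten* in time $n^{O(\log(1/\gamma)/\sigma^2)}$. We prove a matching SQ lower bound for halfspaces under the uniform marginal, and we find the required regression degree with its leading constant. For sufficiently regular halfspaces, a different algorithm lowers the exponent to the optimal $\Theta(\log(1/\gamma)/\sigma)$. It also applies to all Gaussian halfspaces, which are therefore strictly easier than Boolean ones for small $\sigma$.

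## 1 Introduction

An agnostic learner [Hau92, KSS94] sees i.i.d. examples $(X,Y)\sim\mathcal D$ with arbitrary labels $Y\in\{\pm1\}$ and has to predict almost as well as the best concept in a class $\mathcal C$. This is hard even for halfspaces, so Chandrasekaran et al. [CKKMS24] proposed evaluating the competing concepts on randomly perturbed inputs. In the hypercube version of Kou and Meka [KM25], the benchmark is
$$\mathrm{opt}_{\mathcal C,\sigma}:=\min_{f\in\mathcal C}\Pr[f(X\odot Z)\ne Y].$$
Here $\odot$ is the coordinatewise product, and the coordinates of $Z\in\{\pm1\}^n$ independently equal $-1$ with probability $\sigma$. The learner must reach $\mathrm{err}(h):=\Pr[h(X)\neq Y]\le\mathrm{opt}_{\mathcal C,\sigma}+\varepsilon$.

Under the uniform marginal, Sinen [Sin26] proved an upper bound of $n^{O(\log(1/\varepsilon)/\sigma)}$ and an SQ lower bound of $n^{\Omega(\log(1+\sigma/\varepsilon^2)/\sigma)}$ for halfspaces. The exponent is thus unbounded as $\varepsilon\to0$.

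In the hard instances, however, the label is orthogonal to all polynomials of some large degree $m$. This forces $\mathrm{opt}_{\mathcal C,\sigma}\ge\frac12-\frac12(1-2\sigma)^{m+1}$, so the benchmark degenerates to a coin toss as the instances get harder. To separate high accuracy from a weak benchmark, we give the latter its own parameter.

**Definition 1.1 (Advantage).** The *advantage* of $\mathcal C$ on $\mathcal D$ is $\min_{b\in\{\pm1\}}\Pr[Y\ne b]-\mathrm{opt}_{\mathcal C,\sigma}$.

**Boolean Halfspaces.** We write $\mathcal H_n$ for the class of functions $\mathrm{sign}(\langle w,x\rangle-t)$ with $\|w\|_2=1$. Such a function is *$r$-regular* if $\|w\|_\infty\le r$. The majority $\mathrm{Maj}_n$ and its sign flips, which underlie the lower bound of [Sin26], are $n^{-1/2}$-regular. To our knowledge, the following question has not been considered even for this class.

> *If the smoothed benchmark is better than trivial, what does it cost to match it exactly?*

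**SQ Lower Bounds.** Our hardness results are in the model of Kearns [Kea98].

**Definition 1.2 (STAT oracle).** On a query $\phi:\{\pm1\}^n\times\{\pm1\}\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ may answer with any number within the *tolerance* $\tau$ of $\mathbb E[\phi(X,Y)]$.

**Our contribution.** We answer the question with matching bounds.

(i) Once the advantage is fixed, the dependence on $\varepsilon$ disappears, and even negative excess error is attainable in polynomial time.

(ii) The optimal exponent for halfspaces comes from a discrete phenomenon, namely ties among the large weights. For very regular halfspaces it is smaller by a factor of order $1/\sigma$.

Below, $\sigma\in(0,0.499]$ and the advantage is at least $\gamma$. In the lower bounds, $\gamma$ is below an absolute constant and $n$ is large in terms of the other parameters.

**Theorem 1.3 (informal version of Theorem B.3).** *For every class $\mathcal C$ and every product marginal, $L^1$ polynomial regression finds in time $n^{O(\log(1/\gamma)/\sigma^2)}$ a hypothesis with*
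$$\mathrm{err}(h)\le\mathrm{opt}_{\mathcal C,\sigma}-\gamma^{O(1/\sigma)}.$$
*For halfspaces and fixed $\sigma,\gamma$, the benchmark can also be beaten in polynomial time under strictly subexponential marginals.*

**Theorem 1.4 (informal version of Theorems B.7 and B.9).** *Under the uniform marginal, an SQ algorithm that achieves $\mathrm{err}(h)\le\mathrm{opt}_{\mathcal H_n,\sigma}$ needs $2^{\Omega(\sqrt n)}$ queries or tolerance $n^{-\Omega(\log(1/\gamma)/\sigma^2)}$. With $\rho=1-2\sigma$, the least degree at which the $L^1$ regression loss always reaches the benchmark is*
$$(1+o(1))\,\frac{\ln(1/\gamma)}{(1-\rho^2)\ln(1/\rho)}.$$
*The largest improvement over the benchmark that can be guaranteed is $\gamma^{(1+o(1))/(1-\rho^2)}$. Both $o(1)$ terms vanish as $\gamma\to0$, uniformly in $\sigma$.*

The lower bound extends to all $0\le\varepsilon\le(\sigma/\ln(1/\gamma))^{12}$. In this range the exponent of $n$ is
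$$\Theta\Big(\min\Big\{\frac{\log(1/\varepsilon)}{\sigma},\ \frac{\log(1/\gamma)}{\sigma^2}\Big\}\Big).$$
It follows the rate of [Sin26] until $\varepsilon=\gamma^{\Theta(1/\sigma)}$ and then stops growing.

**Theorem 1.5 (informal version of Theorems B.12 and B.14).** *For $r$-regular halfspaces with $0<r\le\gamma^{C/\sigma}$, where $C$ is an absolute constant, the SQ complexity of matching the benchmark under the uniform marginal is $n^{\Theta(\log(1/\gamma)/\sigma)}$. The upper bound also holds for all halfspaces under the Gaussian marginal. In contrast, the $L^1$ regression loss needs degree $\Omega(\log(1/\gamma)/\sigma^2)$ even for the single concept $\mathrm{Maj}_n$.*

The regularity requirement is optimal up to the value of $C$, because the hard halfspaces in Theorem 1.4 are $\gamma^{\Omega(1/\sigma)}$-regular.

## 2 Related Work

The smoothed learners of [CKKMS24, KW25, KM25, DK26, Sin26] approximate the smoothed concept by a polynomial and then run the regression algorithm of [KKMS08]. They pay for the approximation with excess error, and their degree bounds diverge as $\varepsilon\to0$. We approximate a different function, whose loss lies below the benchmark.

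The gain comes from reverse hypercontractivity, which is due to Borell and which we use in the forms of [MORSS06, MOS13]. Lemma B.2(i) is essentially a step in the analysis of correlation distillation in [MORSS06]. That paper also identifies opposite Hamming balls as near-extremal, and they reappear in our hard instances.

Our algorithm for regular halfspaces uses the influence-matrix dimension reduction of [DKKTZ21]; see [TV26] for recent work on proper agnostic learning. Its multiscale search is inspired by localization [ABL17, Dan15], which gives guarantees such as $(1+\alpha)\mathrm{opt}+\varepsilon$ for the unsmoothed problem.

**Weaker lower bounds.** Setting $\varepsilon=\gamma$ in [Sin26] gives the exponent $\log(1+\sigma/\gamma^2)/\sigma$ for our problem. Theorem 1.4 improves this by a factor of order at least $1/\sigma$. The constructions of [Sin26, DK26] hide all correlation with the label from low-degree polynomials. By the inequality in Section 1, instances of that kind with advantage $\gamma$ can do so only up to degree $O(\log(1/\gamma)/\sigma)$. We use the witness of [Sin26], and the parity–majority correlation from [KKMS08], as components of instances that are easy to learn weakly.

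## 3 Preliminaries

**Notation.** Throughout, $n\ge2$, $\sigma\in(0,0.499]$, $\gamma\in(0,1/2]$, and
$$\rho:=1-2\sigma,\qquad \nu:=1-\rho^2,\qquad L:=\ln(1/\gamma).$$
Then $2\sigma\le\nu\le4\sigma$ and $2\sigma\le\ln(1/\rho)\le13\sigma$. We write $L_0$ for a sufficiently large absolute constant, $\Phi$ for the standard normal distribution function, and $\mathcal P_{\le d}$ for the polynomials of degree at most $d$. Norms and inner products of functions refer to the $X$-marginal, which is the uniform measure $U_n$ unless stated otherwise.

**Noise operator.** Let $T_\rho f(x):=\mathbb E f(x\odot Z)$. This operator multiplies the character $\chi_A(x)=\prod_{i\in A}x_i$ by $\rho^{|A|}$. Put $\eta(x):=\mathbb E[Y\mid X=x]$ and $\mathrm{cor}(g):=\mathbb E[Yg(X)]=\langle\eta,g\rangle$. The smoothed error of $f$ is $\frac12(1-\mathrm{cor}(T_\rho f))$. Hence the advantage is at least $\gamma$ exactly when an optimal $f$ satisfies
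$$\mathrm{cor}(T_\rho f)\ge|\mathbb EY|+2\gamma.\tag{1}$$

**The $L^1$ regression algorithm.** The *regression loss* is $\ell_d:=\min_{p\in\mathcal P_{\le d}}\frac12\mathbb E|Y-p(X)|$. For any real function $g$, averaging over a uniform $\theta\in[-1,1]$ shows that some threshold satisfies
$$\mathrm{err}(\mathrm{sign}(g-\theta))\le\tfrac12\mathbb E|Y-g(X)|.\tag{2}$$

**Fact 3.1 ([KKMS08], proof of Theorem 5).** For any $\mathcal D$, degree-$d$ regression uses $\mathrm{poly}(n^d,1/\xi,\log(1/\delta))$ time and samples and achieves $\mathrm{err}(h)\le\ell_d+\xi$ with probability at least $1-\delta$.

A marginal is *strictly subexponential* with parameters $c_1,c_2>0$ if $\Pr[|\langle v,X\rangle|>t]\le2e^{-(t/c_1)^{1+c_2}}$ for all unit vectors $v$ and all $t>0$.

**Fact 3.2.**

(a) [Sin26, proof of Theorem B.11] Under a product marginal, every Boolean $f$ has some $p\in\mathcal P_{\le d}$ with $\|T_\rho f-p\|_1\le\rho^{d+1}$.

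(b) [KM25, Section 4.5] Under a strictly subexponential marginal, every halfspace $f$ has a polynomial $p$ with $\|T_\rho f-p\|_1\le\xi$ whose degree is bounded in terms of $\xi,\sigma,c_1,c_2$.

**Reverse hypercontractivity.** We need two versions.

**Fact 3.3.**

(a) [MORSS06, Corollary 3.5] If $U_n(A)=e^{-\alpha}$, $U_n(A')=e^{-\alpha'}$ and $X\sim U_n$, then
$$\Pr[X\odot Z\in A'\mid X\in A]\ge\exp\big(-(\rho\sqrt\alpha+\sqrt{\alpha'})^2/\nu\big).$$

(b) [MOS13, Corollary 1.11] Let $\mu=\bigotimes_i\mu_i$ and $\mathsf S=\bigotimes_i((1-\sigma)\mathrm{Id}+\sigma\mathbb E_{\mu_i})$. If $\varphi\ge0$, $q<p<1$ and $\frac{1-p}{1-q}\ge1-\sigma$, then $\|\mathsf S\varphi\|_{L^q(\mu)}\ge\|\varphi\|_{L^p(\mu)}$.

**The sine-Laguerre witness.** For $u\in\{\pm1\}^N$, write $\psi^{(u)}(x):=\psi(u\odot x)$.

**Fact 3.4 ([Sin26], Lemmas B.2 and B.8).** There is an absolute constant $K>0$ with the following property. For all large odd $N$ and all $1\le m\le N^{1/4}$, there are $\psi:\{\pm1\}^N\to[-1,1]$ and a set $\mathcal U\subseteq\{\pm1\}^N$ of size $2^{\Omega(\sqrt N)}$ such that:

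- $\psi\perp\mathcal P_{\le m}$;
- $\langle\psi,T_{\rho'}\mathrm{Maj}_N\rangle\ge K(\rho')^{2m+1}/\sqrt m$ for every $\rho'\in(0,1)$;
- $|\langle\psi^{(u)},\psi^{(v)}\rangle|\le4N^{-m/8}$ for all distinct $u,v\in\mathcal U$.

## 4 Technical Overview

This section explains the three arguments. Complete proofs are in the appendices.

### 4.1 Sharpening the Smoothed Concept

On almost every input, the randomized classifier $f(x\odot Z)$ outputs its more common value $b$ with probability at least $\lambda=\gamma^{O(1/\sigma)}$. It therefore behaves like a mixture that gives weight $\lambda$ to the constant $b$. That constant is worse than the benchmark by $\gamma$, so removing it from the mixture helps.

**Lemma 4.1 (informal version of Lemmas B.1 and B.2).** *For an optimal $f$, the function $(T_\rho f-\lambda b)/(1-\lambda)$ has regression loss at most $\mathrm{opt}_{\mathcal C,\sigma}-\gamma\lambda/2$.*

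*Proof sketch of Theorem 1.3.* This function is affine in $T_\rho f$, so degree $d$ approximates it within $O(\rho^d)$. The approximation error drops below the gain at $d=O(L/\sigma^2)$. ∎

### 4.2 Hiding a Witness in the Ties

Let $S$ be the sum of $k$ fixed coordinates, with $k$ even. We label by $\mathrm{sign}(S)$ when $|S|\gtrsim\sqrt{2Lk}$, by a hidden witness on the other coordinates when $S=0$, and by a fair coin otherwise. A single halfspace can follow $S$ and break ties by the hidden majority.

**Lemma 4.2 (informal version of Lemma B.6).** *After smoothing, this halfspace loses only about $\gamma^{1/\nu}$ where $|S|$ is large. On the ties it gains at least $\kappa/(2k)$, where $\kappa$ is the correlation of the witness with the smoothed majority.*

*Proof sketch of Theorem 1.4.* A witness orthogonal to degree $m$ can have $\kappa\approx\rho^{O(m)}$. The gain then exceeds the loss up to $m=\Theta(L/\sigma^2)$. A learner that matches the benchmark must therefore correlate with the hidden witness. ∎

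### 4.3 A Multiscale Search for Regular Halfspaces

A smoothed regular halfspace is close to a sigmoid $G_{v^*}$, whose parameter $v^*=\rho w$ lies in the unit ball. The sigmoid $G_v$ has noise variance $1-\|v\|^2$, so shorter parameters leave more room for sharpening.

*Proof sketch of Theorem 1.5.* We maintain a convex cell that contains $v^*$. Let $a$ be its shortest point and put $\Delta=1-\|a\|^2$. The whole cell lies within distance $\sqrt\Delta$ of $a$. Polynomials with high degree along $a$, but only degree $d$ in the other directions, then approximate every sigmoid of the cell within $e^{-\Omega(d\sigma/\Delta)}$. We use them to split the cell into pieces on which $\mathrm{cor}(G_v)$ is constant up to that error.

Consider the piece containing $v^*$. If its shortest point has variance at least $\Delta/2$, sharpening that point gains $e^{-O(L/\Delta)}$. This exceeds the error for some $d=O(L/\sigma)$, *whatever the value of $\Delta$*. Otherwise $\Delta$ has halved, which can happen only $O(\log(1/\sigma))$ times. ∎

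## 5 Conclusion and Future Directions

For a benchmark with advantage $\gamma$, the cost of smoothed agnostic learning saturates at the exponent $\log(1/\gamma)/\sigma^2$. For very regular halfspaces it saturates at $\log(1/\gamma)/\sigma$.

Three questions remain. The running time in Theorem B.12 has a dimension-free factor that is doubly exponential in $1/\sigma$, and we do not know whether this is necessary. For subexponential marginals, we obtain polynomial time but not the optimal exponent. Finally, it would be interesting to prove the separation between Boolean and Gaussian halfspaces beyond the SQ model, under a cryptographic assumption.

## References

- [ABL17] P. Awasthi, M. F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
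- [CKKMS24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.
- [Dan15] A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.
- [DK26] I. Diakonikolas, D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.
- [DKKTZ21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
- [Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inf. Comput.*, 1992.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [KM25] Y. Kou, R. Meka. Smoothed agnostic learning of halfspaces over the hypercube. *NeurIPS*, 2025.
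- [KSS94] M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Mach. Learn.*, 1994.
- [KW25] F. Koehler, B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.
- [MORSS06] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.
- [MOS13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Sin26] T. Sinen. A near-optimal SQ lower bound for smoothed agnostic learning of Boolean halfspaces. *NeurIPS*, 2026.
- [Szö09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. *ALT*, 2009.
- [TV26] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.

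## A Some Facts about Noisy Sums and Sigmoids

### A.1 Noisy Sums

Fix $x\in\{\pm1\}^n$ and a unit vector $w$. The variables $w_ix_i(Z_i-\rho)$ are centered, are bounded by $2\|w\|_\infty$, and have total variance $\nu$. The Berry–Esseen theorem gives
$$\sup_t\Big|\Pr[\langle w,x\odot Z\rangle\ge t]-\Phi\Big(\frac{\rho\langle w,x\rangle-t}{\sqrt\nu}\Big)\Big|\le\frac{2\|w\|_\infty}{\sqrt\nu}.\tag{A.1}$$

**Lemma A.1.** *Let $L\ge L_0$ and $k\ge(L/\sigma)^3$. On $\{\pm1\}^k$, put $S:=\sum_ix_i$ and*
$$s:=\sqrt{2L}-4,\qquad\eta_0:=\mathrm{sign}(S)\,\mathbf 1[|S|\ge s\sqrt k],\qquad\beta:=e^{-(L-6\sqrt L)/\nu}.$$
*Then $\|\eta_0\|_1\ge6\gamma$. Moreover, $\langle\eta_0,T_\rho F\rangle\ge\|\eta_0\|_1-4\beta$ for every $F:\{\pm1\}^k\to[-1,1]$ that equals $\mathrm{sign}(S)$ whenever $S\ne0$.*

*Proof.* The assumption on $k$ gives $\sqrt k\ge(2L)^{3/2}/\nu\ge(s+2)^3$. Tilt each bit to have mean $\theta=(s+2)/\sqrt k$. By Chebyshev's inequality, the event $s\le S/\sqrt k\le s+4$ has tilted probability at least $3/4$. On this event, the log-likelihood ratio is
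$$\sum_i\ln(1+\theta x_i)\le\theta S-\frac{k\theta^2}2+\frac{k\theta^3}3\le(s+2)(s+4)-\frac{(s+2)^2}2+\frac13=L-\frac53.$$
Hence $\Pr[S\ge s\sqrt k]\ge\frac34e^{5/3}\gamma\ge3\gamma$, and the first claim follows by symmetry.

Let $\tilde S=\sum_iX_iZ_i$. If $S\ge s\sqrt k$ and $\tilde S\le0$, then $\sum_iX_i(1-\rho Z_i)\ge s\sqrt k$. These summands are independent and centered, have variance $\nu$, and are bounded by $2$. Since $2s/(3\sqrt k)\le\nu/(3L)$, Bernstein's inequality gives
$$\Pr[S\ge s\sqrt k,\ \tilde S\le0]\le\exp\Big(-\frac{s^2}{2\nu(1+1/(3L))}\Big)\le\exp\Big(-\frac{s^2/2-1/3}{\nu}\Big)\le\beta.$$
Outside this event and its mirror image, $\eta_0(X)F(X\odot Z)=|\eta_0(X)|$. On the two events, the two sides differ by at most $2$. ∎

### A.2 Gaussian Sigmoids

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^n$. Fix $t\in\mathbb R$, and for $\|v\|_2\le\rho$ define
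$$G_v(z):=2\Phi\Big(\frac{\langle v,z\rangle-t}{\sqrt{1-\|v\|^2}}\Big)-1.$$
We use the identity
$$\mathbb E_{W\sim N(0,\varsigma^2)}\,\Phi\big((y+W)/c\big)=\Phi\big(y/\sqrt{c^2+\varsigma^2}\big)\qquad(c>0).\tag{A.2}$$
In particular, averaging $G_v$ over the Gaussian coordinate along a unit vector $e$ gives $G_{v-\langle v,e\rangle e}$.

Given an orthonormal basis $e_1,\dots,e_n$, let $H_\alpha$, for $\alpha\in\mathbb N_0^n$, be the orthonormal Hermite polynomials in these coordinates. To pass from Gaussian space to the cube, we use the contraction
$$\Lambda:L^2(\mathcal N)\to L^2(U_n),\qquad\Lambda G:=\sum_{A\subseteq[n]}\Big\langle G,\prod_{i\in A}z_i\Big\rangle_{\mathcal N}\,\chi_A,$$
which is always defined in the standard coordinates.

**Lemma A.2.** *Let $\|v\|_2,\|v'\|_2\le\rho$.*

*(a) $\|G_v-G_{v'}\|_{\mathcal N}\le\|v-v'\|/(2\sigma)$.*

*(b) Let $\Pi$ be the orthogonal projection onto the span of the $H_\alpha$ with $\alpha_1\le D$ and $\alpha_2+\dots+\alpha_n\le d$. If $\Delta\ge\nu$ and $v$ is within distance $\sqrt\Delta$ of the line $\mathbb Re_1$, then $\|G_v-\Pi G_v\|_{\mathcal N}\le2^{-d\nu/(2\Delta)}+\rho^D$.*

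*(c) For $x\in\{\pm1\}^n$, we have $|G_v(x)-\Lambda G_v(x)|=O(\|v\|_\infty\nu^{-3/2})$.*

*Proof.* Let $c_j$ be the Hermite coefficients of $y\mapsto\mathrm{sign}(y-t)$, so that $\sum_jc_j^2=1$. Mehler's formula gives
$$G_v=\sum_jc_j\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\ \prod_l\langle v,e_l\rangle^{\alpha_l}\,H_\alpha.$$

(a) The expansion shows that $\|G_v-G_{v'}\|_{\mathcal N}^2=\sum_jc_j^2\|v^{\otimes j}-v'^{\otimes j}\|^2$. Each tensor difference has norm at most $j\rho^{j-1}\|v-v'\|\le\|v-v'\|/(1-\rho)$.

(b) The terms with $\alpha_1>D$ have total norm at most $\rho^D$. Put $y=\langle v,e_1\rangle$, $\theta^2=\|v\|^2-y^2\le\Delta$ and $q=1+\nu/\Delta$. Then $y^2+q\theta^2\le\rho^2+\nu=1$. The terms with $\alpha_2+\dots+\alpha_n>d$ therefore have squared norm
$$\sum_jc_j^2\sum_{l>d}\binom jl y^{2(j-l)}\theta^{2l}\le q^{-d}\sum_jc_j^2(y^2+q\theta^2)^j\le q^{-d}.$$
Finally, $q\ge2^{\nu/\Delta}$ because $\nu/\Delta\le1$.

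(c) We have
$$G_v(z)=\frac2\pi\int_0^\infty\mathrm{Im}\big[e^{iy(\langle v,z\rangle-t)}\big]\,e^{-y^2(1-\|v\|^2)/2}\,\frac{dy}y.$$
By Fubini's theorem, $\Lambda$ commutes with this integral. It maps $\prod_je^{i\theta_jz_j}$ to $\prod_je^{-\theta_j^2/2}(1+i\theta_jx_j)$. On the cube, the $j$-th factors of these two products have modulus at most $1$ and differ by $O(|\theta_j|^3)$. For $\theta=yv$, telescoping bounds the difference of the products by $O(y^3\|v\|_\infty)$. Integrating against $e^{-\nu y^2/2}\,dy/y$ proves the claim. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 1.3

**Lemma B.1 (Sharpening).** *Under any marginal, let $g$ take values in $[-1,1]$ and satisfy $\mathrm{cor}(g)\ge|\mathbb EY|+2\gamma$. Suppose that $b\in\{\pm1\}$ and $\lambda\in(0,1/2]$ satisfy*
$$\Pr[1+bg(X)<2\lambda]\le\gamma/4.\tag{B.1}$$
*Then $g^\sharp:=(g-\lambda b)/(1-\lambda)$ satisfies $\mathbb E|Y-g^\sharp(X)|\le1-\mathrm{cor}(g)-\gamma\lambda$.*

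*Proof.* Put $\lambda'=\lambda/(1-\lambda)$. Then
$$\mathrm{cor}(g^\sharp)=\mathrm{cor}(g)+\lambda'\big(\mathrm{cor}(g)-b\,\mathbb EY\big)\ge\mathrm{cor}(g)+2\gamma\lambda'.$$
The function $bg^\sharp$ takes values in $[-1-2\lambda',1]$, and it is below $-1$ only on the event in (B.1). Hence $\mathbb E(|g^\sharp|-1)_+\le\gamma\lambda'/2$. For $y\in\{\pm1\}$ and real $z$, we have $|y-z|\le1-yz+2(|z|-1)_+$. Taking expectations gives $\mathbb E|Y-g^\sharp|\le1-\mathrm{cor}(g)-\gamma\lambda'$. ∎

**Lemma B.2.** *For a Boolean function $f$, the function $g=T_\rho f$ satisfies (B.1) for some $b$, with the following values of $\lambda$.*

*(i) Under the uniform marginal, $\lambda=\exp\big(-(\rho\sqrt{\ln(4/\gamma)}+\sqrt{\ln2})^2/\nu\big)$.*

*(ii) Under a product marginal, $\lambda=(\gamma/8)^{2/\sigma}$.*

*(iii) Under a strictly subexponential marginal, if $f$ is a halfspace, some $\lambda=\lambda(\sigma,\gamma,c_1,c_2)\in(0,1/2]$.*

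*Proof.* Write $q(x):=\Pr_Z[f(x\odot Z)=b]=(1+bg(x))/2$. We must show that $\Pr[q(X)<\lambda]\le\gamma/4$. In (i) and (ii), choose $b$ so that $\mathbb Eq\ge1/2$.

(i) Suppose that $A=\{q<\lambda\}$ has measure at least $\gamma/4$. Fact 3.3(a) with $A'=f^{-1}(b)$ gives $\mathbb E[q\mid A]\ge\lambda$, a contradiction.

(ii) Let $P_i$ be the transition matrix of the $i$-th bit flip. Its entries are at least $\sigma$, so
$$P_i'(x,\cdot):=\frac{P_i(x,\cdot)-\sigma\,\mu_iP_i}{1-\sigma}$$
is a stochastic matrix. It satisfies $\mu_iP_i'=\mu_iP_i$, and hence $P_i=((1-\sigma)\mathrm{Id}+\sigma\mathbb E_{\mu_i})P_i'$.

It follows that $q=\mathsf S\varphi$, where $\varphi=(\bigotimes_iP_i')\mathbf 1[f=b]$ takes values in $[0,1]$ and has mean $\mathbb Eq\ge1/2$. Fact 3.3(b) applies with the exponents $\pm\sigma/2$ and yields
$$\mathbb E\,q^{-\sigma/2}\le\big(\mathbb E\,\varphi^{\sigma/2}\big)^{-1}\le2.$$
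By Markov's inequality, $\Pr[q<\lambda]\le2\lambda^{\sigma/2}=\gamma/4$.

(iii) Let $f=\mathrm{sign}(\langle w,x\rangle-t)$ and choose $b$ with $bt\le0$. After replacing $w$ by $bw$, it suffices to bound $\Pr_Z[\langle w,x\odot Z\rangle>0]$ from below.

Choose $R=R(\gamma,c_1,c_2)$ such that $\Pr[|\langle v,X\rangle|>R]\le\gamma/4$ for all unit vectors $v$. Put $p_0=\Phi(-R/\sqrt\nu)$ and $k=\lceil4(R+2)/(p_0\sqrt\nu)\rceil$. Let $I$ index the $\min(k,n)$ weights of largest magnitude, and let $J$ index the rest. All $x$ outside a set of measure $\gamma/4$ satisfy $|\langle w_J,x_J\rangle|\le R\|w_J\|_2$. Fix such an $x$.

With probability at least $\sigma^k$, the noisy coordinates in $I$ contribute $\|w_I\|_1>0$. The contribution of $J$ is independent of this event, and there are two cases.

- If $\|w_I\|_1>(R+2)\|w_J\|_2$, then by Chebyshev's inequality $J$ contributes at least $-(R+2)\|w_J\|_2$ with probability at least $3/4$.
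- Otherwise $\|w_J\|_\infty\le\|w_I\|_1/k\le(R+2)\|w_J\|_2/k$. By (A.1), the contribution of $J$ is then nonnegative with probability at least $p_0/2$.

So $\lambda=\sigma^kp_0/2$ works. ∎

**Theorem B.3.** *Suppose that the advantage is at least $\gamma$. In each case below, $\ell_d\le\mathrm{opt}_{\mathcal C,\sigma}-2\xi$. Consequently, regression achieves $\mathrm{err}(h)\le\mathrm{opt}_{\mathcal C,\sigma}-\xi$ with probability at least $1-\delta$ in time $\mathrm{poly}(n^d,1/\xi,\log(1/\delta))$.*

*(i) For any class under the uniform marginal, $d\le\frac{L+O(\sqrt L)}{\nu\ln(1/\rho)}$ and $\xi\ge e^{-(L+O(\sqrt L))/\nu}$.*

*(ii) For any class under a product marginal, $d=O(L/\sigma^2)$ and $\xi=\gamma^{O(1/\sigma)}$.*

*(iii) For halfspaces under a strictly subexponential marginal, $d$ and $\xi>0$ depend only on $\sigma,\gamma,c_1,c_2$.*

*Proof.* Let $f$ be optimal and let $g=T_\rho f$. Take $b$ and $\lambda$ from Lemma B.2, and put $\xi=\gamma\lambda/8$. Fact 3.2 provides a polynomial $p$ with $\|g-p\|_1\le\gamma\lambda/4$. In (i) and (ii), its degree is at most $d=\lfloor\ln(4/(\gamma\lambda))/\ln(1/\rho)\rfloor$.

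The polynomial $(p-\lambda b)/(1-\lambda)$ is within $\gamma\lambda/2$ of $g^\sharp$ in $L^1$. By (1) and Lemma B.1,
$$2\ell_d\le1-\mathrm{cor}(g)-\gamma\lambda/2=2\,\mathrm{opt}_{\mathcal C,\sigma}-4\xi.$$
It remains to substitute the values of $\lambda$. In (i), we use $\ln\frac1{\gamma\lambda}=L+\frac{\rho^2L+O(\sqrt L)}\nu=\frac{L+O(\sqrt L)}\nu$. ∎

**Remark B.4.** The learner need not know the advantage, provided it is positive. Run the algorithm with $\gamma=2^{-j}$ for $j=1,2,\dots$, using summable failure probabilities. Estimate within $\gamma/2$ how much the output improves on the best constant, and stop once the estimate reaches $3\gamma/2$. At that point, either Theorem B.3 applies, or the benchmark has advantage below $\gamma$ and is beaten anyway. The procedure stops at the latest when $\gamma$ is at most half the true advantage.

### B.2 Proof of Theorem 1.4

Marginals are now uniform, so a distribution is specified by its conditional mean $\eta$. The first lemma is the counting argument of [BFJ+94, Szö09], applied with a nonzero reference $\eta_*$.

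**Lemma B.5.** *Let $\eta_*$ and $\eta_u=\eta_*+\zeta_u$, for $u\in\mathcal U$, take values in $[-1,1]$. Suppose that $\|\zeta_u\|_2\le1$ and $|\langle\zeta_u,\zeta_v\rangle|\le\tau^2/2$ for $u\ne v$. Consider an algorithm that, for every $\eta_u$, outputs with probability at least $2/3$ a Boolean $h$ with $\mathrm{cor}(h)>\|\eta_*\|_1+\tau$. It must make at least $|\mathcal U|\tau^2/3-1$ queries to $\mathrm{STAT}(\tau)$.*

*Proof.* For $\|\phi\|_2\le1$, let $M$ be the number of $u$ with $|\langle\phi,\zeta_u\rangle|>\tau$. Summing these $\zeta_u$ with suitable signs and applying Cauchy–Schwarz gives $M^2\tau^2\le M+M^2\tau^2/2$. Thus $M\le2/\tau^2$.

The expectations of a query $\phi_0(x)+y\phi_1(x)$ under $\eta_u$ and $\eta_*$ differ by $\langle\phi_1,\zeta_u\rangle$. Let the oracle answer according to $\eta_*$ whenever this is allowed. Fix the coins of an algorithm making at most $Q$ queries, and consider its run on the answers for $\eta_*$. This is also its run on $\eta_u$ for all but $2Q/\tau^2$ values of $u$.

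The output $h$ of this run succeeds on $\eta_u$ only if $\langle h,\zeta_u\rangle>\tau$, which holds for at most $2/\tau^2$ values of $u$. Averaging over the coins gives $\frac23|\mathcal U|\le2(Q+1)/\tau^2$. ∎

**Lemma B.6 (Tie-breaking family).** *Let $L\ge L_0$, let $k\ge(L/\sigma)^3$ be even, and let $N$ be odd. Split $x=(x_I,x_J)$ with $|I|=k$ and $|J|=N$, and define $S$ and $\eta_0$ on $x_I$ as in Lemma A.1. Let $\psi:\{\pm1\}^N\to[-1,1]$ have mean zero and $\kappa:=\langle\psi,T_\rho\mathrm{Maj}_N\rangle\ge0$. For $u\in\{\pm1\}^N$, put*
$$\zeta_u:=\mathbf 1[S=0]\,\psi^{(u)}(x_J),\qquad\eta_u:=\eta_0+\zeta_u,\qquad f_u:=\mathrm{sign}(NS+\langle u,x_J\rangle).$$
*Then $|\eta_u|\le1$, $\mathbb E\eta_u=0$, the halfspace $f_u$ is $k^{-1/2}$-regular, and*
$$\langle\eta_u,T_\rho f_u\rangle\ge\|\eta_0\|_1-4\beta+\frac\kappa{2k}.$$

*Proof.* The functions $\eta_0$ and $\zeta_u$ have mean zero and disjoint supports. Regularity holds because the largest weight occurs $k$ times.

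If $S\ne0$, then $|NS|\ge2N>|\langle u,x_J\rangle|$. Hence
$$f_u=F+\mathbf 1[S=0]\,\mathrm{Maj}_N(u\odot x_J),\qquad F:=\mathrm{sign}(S)\,\mathbf 1[S\ne0].$$
The noise acts independently on the two blocks. Both $\psi$ and $\mathrm{Maj}_N$ have mean zero, so the cross terms vanish and
$$\langle\eta_u,T_\rho f_u\rangle=\langle\eta_0,T_\rho F\rangle+\kappa\,\big\langle\mathbf 1[S=0],T_\rho\mathbf 1[S=0]\big\rangle.$$
Lemma A.1 bounds the first term. The Fourier expansion of the last inner product has only nonnegative terms, so it is at least $\Pr[S=0]^2\ge1/(2k)$. ∎

**Theorem B.7.** *Let $L\ge L_0$, $0\le\varepsilon\le(\sigma/L)^{12}$ and $n\ge n_0(\sigma,\gamma)$. Put $B:=\min\{\ln(1/\varepsilon),L/\nu\}$. Suppose that an SQ algorithm achieves $\mathrm{err}(h)\le\mathrm{opt}_{\mathcal H_n,\sigma}+\varepsilon$ with probability at least $2/3$ whenever the marginal is uniform and the advantage is at least $\gamma$. Then it makes $2^{\Omega(\sqrt n)}$ queries or uses tolerance $n^{-\Omega(B/\sigma)}$. The same holds for the class of $e^{-B/8}$-regular halfspaces.*

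*Proof.* The assumptions give $e^{B/4}\ge(L/\sigma)^3$, so in particular $B$ is large. Let $k$ be the least even integer that is at least $e^{B/4}$. Let $N\in\{n-k-1,n-k\}$ be odd, and ignore any leftover coordinate. Put
$$m:=\Big\lfloor\frac{B}{16\ln(1/\rho)}\Big\rfloor.$$
Then $m\ge1$, $m=\Theta(B/\sigma)$ and $\sqrt m\le L/\sigma\le e^{B/12}$.

Apply Lemma B.6 with $\psi$ and $\mathcal U$ from Fact 3.4. We have
$$\kappa\ge K\rho^{3m}/\sqrt m\ge Ke^{-3B/16-B/12}\ge Ke^{-B/3}.$$
Since $k\le2e^{B/4}$ and $\beta,\varepsilon\le e^{-0.9B}$, it follows that
$$\frac\kappa{4k}\ge\frac K8e^{-7B/12}>4\beta+2\varepsilon.\tag{B.2}$$
Thus $\mathrm{cor}(T_\rho f_u)\ge\|\eta_0\|_1\ge6\gamma$ under $\eta_u$, and the advantage is at least $\gamma$. Every successful output satisfies
$$\mathrm{cor}(h)\ge\mathrm{cor}(T_\rho f_u)-2\varepsilon\ge\|\eta_0\|_1+\kappa/(4k).$$

Put $\tau=3N^{-m/16}$. For large $n$, we have $\tau<\kappa/(4k)$ and $\tau\le n^{-m/17}$. Moreover, $|\langle\zeta_u,\zeta_v\rangle|\le4N^{-m/8}\le\tau^2/2$ for distinct $u,v\in\mathcal U$. Lemma B.5 with $\eta_*=\eta_0$ shows that $|\mathcal U|\tau^2/3-1=2^{\Omega(\sqrt n)}$ queries to $\mathrm{STAT}(\tau)$ are needed. ∎

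**Lemma B.8.** *If $\eta=\eta_*+\zeta$ with $\|\zeta\|_\infty\le1$ and $\zeta\perp\mathcal P_{\le d}$, then $2\ell_d\ge1-\|\eta_*\|_1$.*

*Proof.* For $p\in\mathcal P_{\le d}$, let $\bar p$ be $p$ clipped to $[-1,1]$. Then $\mathbb E|Y-p|=1-\langle\eta,\bar p\rangle+\|p-\bar p\|_1$. Now use $\langle\eta_*,\bar p\rangle\le\|\eta_*\|_1$ and $\langle\zeta,\bar p\rangle=\langle\zeta,\bar p-p\rangle\le\|p-\bar p\|_1$. ∎

**Theorem B.9.** *Let $L\ge L_0$. Consider all $n$ and all distributions with uniform marginal on which $\mathcal H_n$ has advantage at least $\gamma$.*

*(i) The least $d$ such that $\ell_d\le\mathrm{opt}_{\mathcal H_n,\sigma}$ for all of them is $(1\pm O(L^{-1/2}))\frac{L}{\nu\ln(1/\rho)}$.*

*(ii) The infimum over them of $\mathrm{opt}_{\mathcal H_n,\sigma}-\min_h\mathrm{err}(h)$, where $h$ ranges over all Boolean functions, is $e^{-(L\pm O(\sqrt L))/\nu}$.*

*Proof.* Theorem B.3(i) gives one direction of each claim.

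(i) Let $k$ be the least even integer that is at least $(L/\sigma)^3$. Let $N$ be the largest odd integer that is at most $(L-7\sqrt L)/(\nu\ln(1/\rho))$. The top Fourier coefficient of $\mathrm{Maj}_N$ has magnitude $2^{1-N}\binom{N-1}{(N-1)/2}\ge1/\sqrt{2N}$ [OD14, Theorem 5.19]. Hence one of $\psi=\pm\chi_{[N]}$ has $\kappa\ge\rho^N/\sqrt{2N}$.

We have $\rho^N\ge\beta e^{\sqrt L/\nu}$, $k\le2(L/\sigma)^3$ and $2N\le(L/\sigma)^2$. Therefore
$$\frac\kappa{2k}\ge\beta\,\frac{e^{\sqrt L/(4\sigma)}}{4(L/\sigma)^4}>4\beta.$$
By Lemma B.6, the distribution $\eta_u$ has $2\,\mathrm{opt}_{\mathcal H_n,\sigma}<1-\|\eta_0\|_1$ and advantage at least $\gamma$. Since $\zeta_u\perp\mathcal P_{\le N-1}$, Lemma B.8 gives $\ell_{N-1}>\mathrm{opt}_{\mathcal H_n,\sigma}$.

(ii) Take $\eta=\eta_0$. The Bayes error is $\frac12(1-\|\eta_0\|_1)$. By Lemma A.1, the smoothed error of $\mathrm{sign}(S)$ exceeds it by at most $2\beta$. The advantage is at least $3\gamma-2\beta$, which is at least $\gamma$ because $\nu$ is bounded away from $1$ and $L\ge L_0$. ∎

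### B.3 Proof of Theorem 1.5

Running times in this subsection are in real arithmetic, and we treat eigendecompositions and convex programs as solved exactly in polynomial time. The SQ bounds do not depend on this convention.

**Lemma B.10 (Rounding).** *There is an absolute constant $C_1\ge1$ such that the following holds with $\omega(\Delta):=\gamma^{C_1/\Delta}$. Let $\Delta\in(0,1]$, $1-\|v\|^2\ge\Delta/2$ and $\mathrm{cor}(G_v)\ge|\mathbb EY|+\gamma$. Then some $h=\mathrm{sign}(\langle v,x\rangle-\theta)$ satisfies $\mathrm{cor}(h)\ge\mathrm{cor}(G_v)+\omega(\Delta)$.*

*Proof.* Choose $b$ with $bt\le0$. Put $R=\sqrt{2\ln(8/\gamma)}$ and $\lambda=\Phi(-R\sqrt{2/\Delta})$. By Hoeffding's inequality, $b\langle v,X\rangle\ge-R$ with probability at least $1-\gamma/8$. On this event, $1+bG_v(X)\ge2\lambda$.

Apply Lemma B.1 with $\gamma/2$ in place of $\gamma$, and then (2). This gives a threshold of $G_v^\sharp$ with correlation at least $\mathrm{cor}(G_v)+\gamma\lambda/2$. It has the required form, because $G_v^\sharp$ is an increasing function of $\langle v,x\rangle$. Finally, $\gamma\lambda/2\ge\gamma^{O(1/\Delta)}$. ∎

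We now fix the parameters
$$\xi:=\frac{\omega(\nu)}{20},\qquad D:=\Big\lceil\frac{\ln(1/\xi)}{\ln(1/\rho)}\Big\rceil,\qquad d:=\Big\lceil\frac2\nu\log_2\frac{20}{\gamma^{C_1}}\Big\rceil=O(L/\sigma).$$
For every $\Delta\in[\nu,1]$, both $\xi$ and $2^{-d\nu/(2\Delta)}$ are at most $\omega(\Delta)/20$.

Let $r\le\gamma^{C/\sigma}$ and $Q_0:=\{v:\|v\|_2\le\rho,\ \|v\|_\infty\le r\}$. If the absolute constant $C$ is large enough, then (A.1) and Lemma A.2(c) give
$$|T_\rho f-G_{\rho w}|\le\xi\qquad\text{and}\qquad|G_v-\Lambda G_v|\le\xi\tag{B.3}$$
on the cube, for every $r$-regular $f=\mathrm{sign}(\langle w,x\rangle-t)$ and every $v\in Q_0$. We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Lemma B.11 (Local dimension reduction).** *Given $a\in Q_0$, one can compute a subspace $V$ of dimension $\gamma^{-O(1/\sigma)}$ using $n^{O(L/\sigma)}$ time and queries of tolerance $n^{-O(L/\sigma)}$, such that the following holds for all $t\in\mathbb R$ and $\Delta\in[\nu,1]$. If $v,v'\in Q_0$ are within distance $\sqrt\Delta$ of $a$ and $\|P_V(v-v')\|\le2\sigma\xi$, then*
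$$|\mathrm{cor}(G_v)-\mathrm{cor}(G_{v'})|\le\tfrac{12}{20}\,\omega(\Delta).$$

*Proof.* Choose an orthonormal basis with $a\in\mathbb Re_1$, and let $\Pi$ be as in Lemma A.2(b). Its range has dimension $M\le(D+1)n^d$. Let $\tilde\eta$ be the multilinear extension of $\eta$ to $\mathbb R^n$. Then $\|\tilde\eta\|_{\mathcal N}\le1$, and $\langle\tilde\eta,G\rangle_{\mathcal N}=\mathrm{cor}(\Lambda G)$ for every $G\in L^2(\mathcal N)$.

We first estimate the coefficients $\mathrm{cor}(\Lambda H_\alpha)$ of $\Pi\tilde\eta$. By the Hermite generating function, $\Lambda H_\alpha(x)$ is $\sqrt{\alpha!}$ times the coefficient of $y^\alpha$ in
$$\prod_{j=1}^n\Big(1+x_j\sum_ly_l\,(e_l)_j\Big).$$
To compute it, we multiply the factors one at a time and keep only the monomials dividing $y^\alpha$, of which there are at most $(D+1)2^d$.

Put $\xi'=\xi/\sqrt M$. Since $\|\Lambda H_\alpha\|_2\le1$, clipping $\Lambda H_\alpha$ at $\pm2/\xi'$ changes its correlation by at most $\xi'/2$. One rescaled query of tolerance $\xi'^2/4$ therefore determines the coefficient within $\xi'$. We obtain a polynomial $p$ of degree at most $D+d$ with $\|p-\Pi\tilde\eta\|_{\mathcal N}\le\xi$ and $\|p\|_{\mathcal N}\le2$.

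Following [DKKTZ21], let $V$ be spanned by the eigenvectors of $\mathbb E_{\mathcal N}[\nabla p\,\nabla p^\top]$ with eigenvalue above $\xi^2$. This matrix has trace at most $4(D+d)$, so $\dim V\le4(D+d)/\xi^2$.

For a unit vector $e\perp V$, let $\mathbb E_e$ average out the Gaussian coordinate along $e$. The Gaussian Poincaré inequality gives $\|p-\mathbb E_ep\|_{\mathcal N}\le\|\partial_ep\|_{\mathcal N}\le\xi$. If $v\notin V$, we take $e$ parallel to $v-P_Vv$ and obtain from (A.2) that
$$|\langle p,G_v-G_{P_Vv}\rangle_{\mathcal N}|=|\langle p-\mathbb E_ep,G_v\rangle_{\mathcal N}|\le\xi.$$
For $v\in V$, the left side is zero.

Now consider the sequence
$$\mathrm{cor}(G_v),\quad\langle\tilde\eta,G_v\rangle_{\mathcal N},\quad\langle\Pi\tilde\eta,G_v\rangle_{\mathcal N},\quad\langle p,G_v\rangle_{\mathcal N},\quad\langle p,G_{P_Vv}\rangle_{\mathcal N}.$$
Consecutive terms differ by at most $\xi$, $\omega(\Delta)/20+\xi$, $\xi$ and $\xi$, respectively. The first bound is (B.3), the second is Lemma A.2(b), and the last two were just shown. The same bounds hold for $v'$. By Lemma A.2(a), the final terms for $v$ and $v'$ differ by at most $2\xi$. The total is $\omega(\Delta)/10+10\xi\le\frac{12}{20}\omega(\Delta)$. ∎

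**Theorem B.12.** *Let $\mathcal C$ be the class of $r$-regular halfspaces with $r\le\gamma^{C/\sigma}$. Suppose that the marginal is uniform and the advantage is at least $\gamma$. There is an SQ algorithm with tolerance $n^{-O(L/\sigma)}$ and running time*
$$n^{O(L/\sigma)}\exp\big(\gamma^{-O(1/\sigma)}\big)\,\mathrm{polylog}(1/\delta)$$
*that outputs, with probability at least $1-\delta$, a halfspace $h$ with $\mathrm{err}(h)\le\mathrm{opt}_{\mathcal C,\sigma}-\gamma^{O(1/\sigma)}$. It can be simulated from samples within the same time bound.*

*Proof.* The algorithm builds a tree of compact convex cells with root $Q_0$ and depth $j_{\max}=\lceil\log_2(1/\nu)\rceil$. The *anchor* of a cell is its point of least Euclidean norm.

To split a cell $Q$, compute $V$ from Lemma B.11 at its anchor. The children of $Q$ are the nonempty sets $\{v\in Q:\|P_Vv-c\|\le\sigma\xi\}$, where $c$ ranges over a $\sigma\xi$-net of the unit ball of $V$. The tree has $\exp(\gamma^{-O(1/\sigma)})$ nodes.

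Let $f=\mathrm{sign}(\langle w,x\rangle-t)$ be optimal and put $v^*=\rho w\in Q_0$. The children of a cell cover it, so there is a path $Q_0\supseteq\dots\supseteq Q_{j_{\max}}$ of cells containing $v^*$. Let $a_j$ be the anchor of $Q_j$, and put $\Delta_j=1-\|a_j\|^2\in[\nu,1]$. For $v\in Q_j$, convexity gives $\langle a_j,v-a_j\rangle\ge0$, and hence
$$\|v-a_j\|^2\le\|v\|^2-\|a_j\|^2\le\Delta_j.$$

Some $j<j_{\max}$ has $\Delta_{j+1}\ge\Delta_j/2$, since otherwise $\Delta_{j_{\max}}<2^{-j_{\max}}\le\nu$. Both $v^*$ and $a_{j+1}$ lie in the child $Q_{j+1}$ of $Q_j$, so Lemma B.11 applies to them with $\Delta=\Delta_j$. Together with (B.3) and (1), it gives
$$\mathrm{cor}(G_{a_{j+1}})\ge\mathrm{cor}(T_\rho f)-\tfrac{13}{20}\omega(\Delta_j)\ge|\mathbb EY|+\gamma.$$
By Lemma B.10, some halfspace $\mathrm{sign}(\langle a_{j+1},x\rangle-\theta)$ has correlation at least
$$\mathrm{cor}(T_\rho f)+\tfrac7{20}\omega(\Delta_j)\ge\mathrm{cor}(T_\rho f)+7\xi.$$

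It remains to find such a halfspace. The algorithm draws $\gamma^{-O(1/\sigma)}\log(2/\delta)$ uniform points $x$. For each anchor $a$, it uses the values $\langle a,x\rangle$ and $+\infty$ as thresholds. By uniform convergence for intervals and a union bound over the anchors, the following holds with probability at least $1-\delta$: every threshold function along an anchor agrees with one of these candidates outside a set of measure $\xi$.

Some candidate then has correlation at least $\mathrm{cor}(T_\rho f)+5\xi$. The algorithm estimates all candidate correlations within $\xi$ and returns the best one. Its output satisfies $\mathrm{err}(h)\le\mathrm{opt}_{\mathcal C,\sigma}-\xi$. ∎

**Remark B.13 (Gaussian marginals).** Let $X\sim\mathcal N$, and perturb it to $\rho X+\sqrt\nu\,Z$ with an independent $Z\sim\mathcal N$. For the class of halfspaces, this is the additive model of [CKKMS24] with noise variance $\nu/\rho^2$. Every smoothed halfspace is now exactly $G_{\rho w}$. Replace $\Lambda$ by the identity and $\tilde\eta$ by $\eta$, drop the $\ell_\infty$ constraint from $Q_0$, and draw the auxiliary points from $\mathcal N$. Then (B.3) is trivial, and the Gaussian tail bound replaces Hoeffding's inequality in Lemma B.10. The same proof gives Theorem B.12 for all Gaussian halfspaces.

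**Theorem B.14.** *Let $L\ge L_0$, $r>0$ and $n\ge n_0(\sigma,\gamma,r)$. Consider distributions with uniform marginal and advantage at least $\gamma$.*

*(i) An SQ algorithm that matches the smoothed optimum of the $r$-regular halfspaces with probability at least $2/3$ makes $2^{\Omega(\sqrt n)}$ queries or uses tolerance $n^{-\Omega(L/\sigma)}$.*

*(ii) For odd $n$ and $\mathcal C=\{\mathrm{Maj}_n\}$, there is such a distribution with $\ell_m>\mathrm{opt}_{\mathcal C,\sigma}$ for some $m=\Omega(L/\sigma^2)$.*

*Proof.* (i) Take disjoint blocks $I,J$ of the same odd size $N\ge n/2-2$. Let $m=\lfloor cL/\nu\rfloor$ for a small absolute constant $c>0$, and take $\psi$ and $\mathcal U$ from Fact 3.4. Define $S$ and $\eta_0$ on $x_I$. With $W=S/\sqrt N$ and $W_u=\langle u,x_J\rangle/\sqrt N$, put
$$\eta_*:=\tfrac12\eta_0,\qquad\zeta_u:=\tfrac12e^{-W^2/(2\nu)}\psi^{(u)}(x_J),\qquad f_u:=\mathrm{sign}(W+\sqrt\nu\,W_u).$$
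Then $\eta_u=\eta_*+\zeta_u$ has mean zero and takes values in $[-1,1]$, and $f_u$ is $N^{-1/2}$-regular.

Below, $o(1)$ denotes terms that vanish as $N\to\infty$, uniformly in $x$ and $u$. By (A.1),
$$T_\rho f_u=2\Phi\Big(\frac{\rho(W+\sqrt\nu\,W_u)}{\sqrt{\nu(1+\nu)}}\Big)-1+o(1).$$
The main term is bounded and Lipschitz in $(W,W_u)$, also after multiplication by $e^{-W^2/(2\nu)}$. By the central limit theorem, we may average over either variable as if it were standard normal, at a cost of $o(1)$.

By (A.2), averaging over $W_u$ gives $2\Phi(\rho W/\sqrt{2\nu})-1+o(1)$. Since $s^2\ge L$ and $\rho\ge0.002$,
$$\langle\eta_*,T_\rho f_u\rangle\ge\|\eta_*\|_1-\Phi(-\rho s/\sqrt{2\nu})-o(1)\ge\|\eta_*\|_1-\beta'-o(1),\qquad\beta':=e^{-10^{-6}L/\nu}.$$

Multiplying the standard normal density by $e^{-W^2/(2\nu)}$ gives $\sqrt{\nu/(1+\nu)}$ times the density of $N(0,\nu/(1+\nu))$. By (A.2), the weighted average over $W$ is therefore
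$$\sqrt{\tfrac\nu{1+\nu}}\,\big(2\Phi(\alpha W_u)-1\big)+o(1),\qquad\alpha:=\frac{\rho}{\sqrt{1+\nu+\rho^2/(1+\nu)}}\ge\frac\rho{\sqrt2}.$$
By (A.1), $2\Phi(\alpha W_u)-1=T_{\rho'}\mathrm{Maj}_N(u\odot x_J)+o(1)$, where $\rho'=\alpha/\sqrt{1+\alpha^2}\ge10^{-3}$. Choose first $c$ small and then $L_0$ large. Then $m\ge1$, and Fact 3.4 together with $\sqrt\nu\ge e^{-1/\nu}$ gives
$$\langle\zeta_u,T_\rho f_u\rangle\ge\frac{K\sqrt\nu\,10^{-9m}}{3\sqrt m}-o(1)\ge3\beta'-o(1).$$

For large $n$, we conclude that $\mathrm{cor}(T_\rho f_u)\ge\|\eta_*\|_1+\beta'\ge3\gamma$. Thus the advantage is at least $\gamma$, and Lemma B.5 applies with $\tau=3N^{-m/16}<\beta'$.

(ii) Let $m=\lfloor L/(16\nu\ln(1/\rho))\rfloor$. Define both $\eta_0$ and the witness $\psi$ of Fact 3.4 on all $n$ coordinates, and put $\eta=\frac12\eta_0+\frac12\psi$. The computation leading to (B.2), with $B=L/\nu$, shows that $\langle\psi,T_\rho\mathrm{Maj}_n\rangle>4\beta$. By Lemma A.1,
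$$\mathrm{cor}(T_\rho\mathrm{Maj}_n)>\tfrac12\|\eta_0\|_1\ge3\gamma.$$
Hence the advantage is at least $\gamma$, and Lemma B.8 gives $2\ell_m\ge1-\frac12\|\eta_0\|_1>2\,\mathrm{opt}_{\mathcal C,\sigma}$. ∎
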